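\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ath}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A $4/3$-Approximation for Strategyproof and Proportionally Fair Obnoxious Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study randomized mechanisms for placing one obnoxious facility on an interval, where an agent's utility is its distance from the facility. Lam, Aziz, Li, Ramezani and Walsh showed that strategyproofness and the axiom of 2-Unanimous Fair Share, both in expectation, are compatible with a $3/2$-approximation of the utilitarian welfare. We lower the ratio to $4/3$ for every number of agents. Our mechanism is strategyproof in expectation and satisfies the stronger axiom of 2-Proportional Fairness in expectation. We also prove two lower bounds, which hold for every even number of agents and assume no fairness axiom. Mechanisms that are strategyproof in expectation have ratio above $1.225$, and universally strategyproof mechanisms have ratio at least $11/8$. In particular, the two notions of strategyproofness have different optimal ratios.
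\end{abstract}

\section{Introduction}
A planner has to choose a site on a line segment for a facility, such as a landfill, that nobody wants nearby. This is the \emph{obnoxious facility location problem}. The planner would like the agents to report their locations truthfully, each group of agents to receive a distance guarantee that grows with its size, and the total distance from the facility to be large. Lam et al.~\cite{LALRW} showed that the first two goals conflict for deterministic mechanisms. They also showed that a randomized mechanism of Cheng, Yu and Zhang~\cite{CYZ}, which is strategyproof and $3/2$-approximate, satisfies 2-Unanimous Fair Share (2-UFS) in expectation.

That mechanism only uses the endpoints of the segment. Without incentive constraints this costs nothing, as any lottery can be replaced by a lottery over the endpoints that all agents weakly prefer~\cite{LALRW}. A small example shows that incentives change the picture. Take the segment $[-1,1]$ and two agents. If only the endpoints are used, all agents on the same side of $0$ have the same preferences. A strategyproof mechanism must then return the same lottery on the profiles $(-\epsilon,1)$, $(-1,1)$ and $(-1,\epsilon)$. On the first or the last of these, its welfare is at most $2$, while the optimum is $3-\epsilon$.

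We use interior locations to find out how strongly the agents prefer one side. Our mechanism draws a threshold $t$ and holds a vote between two lotteries, chosen so that an agent at $t$ is indifferent between them. One lottery is an endpoint, and the other mixes the opposite endpoint with $t$ itself. The quota of the vote is drawn uniformly between one quarter and three quarters of the agents.

\paragraph{Contributions}
\begin{itemize}
\item We give a mechanism that is strategyproof in expectation, satisfies 2-Proportional Fairness (2-PF) in expectation, and is $4/3$-approximate for utilitarian welfare (Theorem~\ref{thm:main}). As 2-PF implies 2-UFS, this strengthens both the welfare and the fairness guarantee proved in~\cite{LALRW}. To our knowledge, the ratio also improves on all earlier strategyproof mechanisms, whether fair or not.
\item For every even number of agents, we show that mechanisms that are strategyproof in expectation have ratio above $1.225$ (Theorem~\ref{thm:lower}).
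\item For every even number of agents, we show that lotteries over deterministic strategyproof mechanisms have ratio at least $11/8>4/3$ (Theorem~\ref{thm:universal}).
\end{itemize}
Table~\ref{tab:results} compares the first two results with earlier bounds. We do not determine the optimal ratio exactly. Three computational lemmas are proved in the appendix.

\begin{table}[ht]
\centering
\caption{Utilitarian approximation ratios under strategyproofness in expectation.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
 & Upper bound & Lower bound\\
\midrule
\cite{CYZ,FS,LALRW} & $3/2$, with 2-UFS & $2/\sqrt3\approx1.155$\\
\cite{CLW2} (quoted from memory) & $1.47359$ & $105/88\approx1.193$\\
This paper & $4/3$, with 2-PF (Thm.~\ref{thm:main}) & $1.225$ (Thm.~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work}
Approximate mechanism design for this problem began with Cheng et al.~\cite{CYZ}, who obtained ratio $3$ deterministically and $3/2$ with randomization. Feigenbaum and Sethuraman~\cite{FS}, building on Ibara and Nagamochi~\cite{IN}, characterized deterministic strategyproof mechanisms as votes between two locations. They showed that $3$ is optimal and proved the randomized lower bound $2/\sqrt3$. Chan, Lin and Wang~\cite{CLW1} treat $L_p$ objectives, and their upper bound for utilitarian welfare is again $3/2$. We recall a later preprint by the same authors~\cite{CLW2} that announces the bounds $1.47359$ and $105/88$. We have not been able to check this reference, and no proof below relies on it.

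The fairness axioms we use were studied for desirable facilities by Aziz et al.~\cite{ALLW} and adapted to obnoxious facilities in~\cite{LALRW}. The latter paper proves that a 2-PF location always exists, but does not combine this axiom with incentive or welfare guarantees.

Several of our ingredients have precedents. Voting between two alternatives underlies the mechanisms of~\cite{CYZ,IN,FS}, and a mechanism for the hybrid model in~\cite{FS} puts probability on an interior point. A random quota amounts to a random order statistic, a device used by Aziz et al.~\cite{ALSW} and, for two obnoxious facilities, by Kanellopoulos and Voudouris~\cite{KV}. Our lower bounds use the standard fact that co-located agents can be treated as one agent~\cite{LSWZ}.

\section{Model}
There are $n$ agents, $N=\{1,\dots,n\}$, with a location profile $x=(x_1,\dots,x_n)$. We scale the domain to $X=[-1,1]$, which does not affect approximation ratios. A \emph{randomized mechanism} $f$ maps each profile to a lottery over $X$. An agent at $z$ obtains utility $u(\pi,z)=\E_{Y\sim\pi}|Y-z|$ from the lottery $\pi$. This function of $z$ is convex and $1$-Lipschitz, and $u(\pi,-1)+u(\pi,1)=2$. We write $\delta_y$ for the point mass at $y$, and $v^+=\max\{v,0\}$.

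The \emph{utilitarian welfare} of $\pi$ is $\sum_i u(\pi,x_i)$. By convexity it is maximized at an endpoint, so the optimum is $n(1+|\bar x|)$, where $\bar x=\frac1n\sum_i x_i$. A mechanism is \emph{$\rho$-approximate} if its welfare is at least $1/\rho$ times the optimum on every profile.

\begin{definition}[Strategyproofness]
A mechanism $f$ is \emph{strategyproof in expectation} if
$u(f(x),x_i)\ge u(f(x_i',x_{-i}),x_i)$ for all $x$, $i$ and $x_i'$. It is \emph{universally strategyproof} if it is a fixed probability distribution over deterministic mechanisms with this property.
\end{definition}

\section{Proportional Fairness Axioms}
We use the strongest axiom in the hierarchy of~\cite{LALRW}, applied to expected utilities. Our domain has length $2$, so the share $|S|/(2n)$ of the unit interval becomes $|S|/n$.

\begin{definition}[2-PF in expectation]
A mechanism $f$ satisfies \emph{2-PF in expectation} if, for every profile $x$ and every nonempty $S\subseteq N$ with range $r=\max_{i\in S}x_i-\min_{i\in S}x_i$,
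\[
u(f(x),x_i)\ge \frac{|S|}{n}-r\qquad\text{for all } i\in S.
\]
\end{definition}
Restricting to groups with $r=0$ gives 2-UFS in expectation. Restricting to single agents gives 2-Individual Fair Share (2-IFS) in expectation.

\section{The Randomized Mechanism}
Let $T=[-\frac12,\frac12]$. For each $t\in T$ define a left lottery $L_t$ and a right lottery $R_t$ by
\begin{align*}
L_t&=\frac{1-t}{1+t}\,\delta_{-1}+\frac{2t}{1+t}\,\delta_t, & R_t&=\delta_1 &&\text{if } t\ge0,\\
L_t&=\delta_{-1}, & R_t&=\frac{1-|t|}{1+|t|}\,\delta_{1}+\frac{2|t|}{1+|t|}\,\delta_t &&\text{if } t<0.
\end{align*}
Given a profile, let $q(t)=|\{i:x_i>t\}|/n$ be the fraction of agents to the right of $t$.

\medskip
\noindent\textbf{Interquartile mechanism}
\begin{itemize}
\item Draw a threshold $t\in T$ with density $\frac{1}{2(1-|t|)^2}$.
\item Independently, draw a quota $\theta$ uniformly from $[\frac14,\frac34]$.
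\item If $q(t)>\theta$, place the facility according to $L_t$. Otherwise, place it according to $R_t$.
\end{itemize}

\begin{theorem}\label{thm:main}
For every $n$, the Interquartile mechanism is strategyproof in expectation, satisfies 2-PF in expectation, and is $\frac43$-approximate for utilitarian welfare.
\end{theorem}

The three claims are Propositions~\ref{prop:sp}, \ref{prop:pf} and~\ref{prop:uw}.

\subsection{Strategyproofness}
Define
\[
D_t(z)=\begin{cases}(z-t)/(1+t)&\text{if }z\le t,\\ (z-t)/(1-t)&\text{if }z\ge t.\end{cases}
\]
This function is increasing, and takes the values $-1,0,1$ at $z=-1,t,1$. We have
\begin{equation}\label{eq:diff}
u(L_t,z)-u(R_t,z)=2(1-|t|)\,D_t(z),
\end{equation}
because both sides are affine on $[-1,t]$ and on $[t,1]$, and they agree at $-1$, $t$ and $1$.

\begin{proposition}\label{prop:sp}
The Interquartile mechanism is strategyproof in expectation.
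\end{proposition}
\begin{proof}
Fix $t$ and $\theta$. By \eqref{eq:diff}, an agent with $x_i>t$ prefers $L_t$, and no misreport of this agent increases $q(t)$. An agent with $x_i\le t$ weakly prefers $R_t$, and no misreport of this agent decreases $q(t)$. The claim follows, since $t$ and $\theta$ do not depend on the reports.
\end{proof}

\subsection{2-PF}
We first compute the utilities. Fix a profile, and let $U(z)$ be the expected distance between $z$ and the facility. For $t\in T$ put
\[
w(t)=\frac1{1-|t|},\qquad \Lambda(t)=\Pr[q(t)>\theta]=\min\bigl\{1,\,(2q(t)-\tfrac12)^+\bigr\}.
\]
Each half of $T$ has probability $\frac12$. Choosing $R_t$ for all $t\ge0$ and $L_t$ for all $t<0$ would therefore give every location utility $1$. Comparing with this choice and using \eqref{eq:diff} gives
\begin{equation}\label{eq:U}
U(z)=1+\int_T\bigl(\Lambda(t)-\one[t<0]\bigr)\,w(t)D_t(z)\,dt.
\end{equation}

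For $\theta\in(0,1)$, call $\zeta=\min\{t:q(t)\le\theta\}$ the \emph{pivot}. It is the location of an agent, and $q(t)>\theta$ holds exactly when $t<\zeta$. Let $c$ be the point of $T$ nearest to $\zeta$. Conditioned on $\theta$, the utility at $z$ is
\begin{equation}\label{eq:Uc}
U_c(z)=1+\int_0^c w(t)D_t(z)\,dt,
\end{equation}
where the integral is oriented. Thus $U=\E\,U_c$.

\begin{proposition}\label{prop:pf}
The Interquartile mechanism satisfies 2-PF in expectation.
\end{proposition}
\begin{proof}
Since $|D_t|\le1$, equation \eqref{eq:Uc} gives $U_c\ge1-\ln2>\frac14$ everywhere. It also gives $U_c(\zeta)\ge1$, because $D_t(\zeta)$ has the sign of $c$ for $t$ strictly between $0$ and $c$.

Let $S$ have range $r$, and let $\sigma=|S|/n$. If the pivot lies in the interval spanned by $S$, then $U_c(x_i)\ge1-r$ for all $i\in S$ by the Lipschitz property. The values $\theta\in(0,1)$ for which this happens form an interval of length at least $\sigma$. So it happens with probability $\gamma\ge\min\{1,2(\sigma-\frac14)^+\}$. For $i\in S$ we obtain
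\[
U(x_i)\ge\gamma(1-r)+\tfrac14(1-\gamma)\ge\tfrac14+\tfrac34\gamma-r\ge\sigma-r.\qedhere
\]
\end{proof}

\subsection{Utilitarian Welfare}
Reflecting the profile reflects the output lottery, as one sees by replacing $(t,\theta)$ with $(-t,1-\theta)$. It is therefore enough to compare the mechanism with the facility location $-1$. That is, we must show that
\[
\Phi:=\frac1n\sum_i\varphi(x_i)\ge0,\qquad\text{where }\varphi(z)=U(z)-\tfrac34(1+z).
\]
The function $\varphi$ is convex. We first set aside the case in which it increases somewhere. Derivatives at $1$ are one-sided.

\begin{lemma}\label{lem:steep}
If $U'(1)>\frac34$, then $\Phi\ge0$.
\end{lemma}

In the remaining case we compare the profile with one that has a fraction $p$ of the agents at $1$ and all other agents at a single point $b$. For $b\in T$ and $p\in[\frac14,\frac34]$, put $\lambda=2p-\frac12$ and $\xi=2-4p$, and define
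\begin{align*}
\varphi_{b,p}(z)&=(1-\lambda)U_b(z)+\lambda U_{1/2}(z)-\tfrac34(1+z),\\
F(b,p)&=(1-p)\,\varphi_{b,p}(b)+p\,\varphi_{b,p}(1),\\
g_{b,p}(t)&=\tfrac12\varphi_{b,p}'(t)+w(t)\Bigl(p-(1-p)\frac{t-b}{1+t}\Bigr)\qquad(b\le t\le\tfrac12).
\end{align*}
Here $F$ is the value of $\Phi$ on the two-point profile, and $g_{b,p}(t)$ measures the first-order effect on $\Phi$ of moving agents rightwards across $t$. The next two lemmas bound these quantities in terms of
\[
\beta(b)=\begin{cases}\frac14+1.087\,|b|&\text{if }b<0,\\[2pt] |\frac14-b|&\text{if }b\ge0.\end{cases}
\]

\begin{lemma}\label{lem:marginal}
For all $b\in T$, $p\in[\frac14,\frac34]$ and $z\in[b,\frac12]$, we have
$\int_b^z g_{b,p}(t)\,dt\ge-\beta(b)\,\xi^+(z-b)$.
\end{lemma}

\begin{lemma}\label{lem:twopoint}
For all $b\in T$ and $p\in[\frac14,\frac34]$, we have $F(b,p)\ge\frac12\bigl(\beta(b)\,\xi^+\bigr)^2$.
\end{lemma}

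The threshold density also gives a simple lower bound on the second-order effect. This lets us combine the two lemmas by completing a square.

\begin{proposition}\label{prop:uw}
The Interquartile mechanism is $\frac43$-approximate for utilitarian welfare.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:steep} we may assume $U'(1)\le\frac34$, so that $\varphi'\le0$ on $X$. Let
\begin{equation}\label{eq:b}
b=\inf\bigl(\{t\in T:\Lambda(t)<1\}\cup\{\tfrac12\}\bigr).
\end{equation}
We have $b<\frac12$, since otherwise $U=U_{1/2}$, whose slope at $1$ is $\int_0^{1/2}(1-t)^{-2}dt=1$. Put
\[
\lambda=\Lambda(\tfrac12),\qquad p=\tfrac14+\tfrac\lambda2,\qquad h(t)=\Lambda(t)-\lambda\quad\text{for }t\in I:=(b,\tfrac12].
\]
The function $h$ is nonnegative and nonincreasing. On $I$ we have $\Lambda<1$, and hence $q\le\frac14+\frac12\Lambda=p+\frac12h$. It follows that $q\le p$ on $[\frac12,1]$, and of course $q\le1$ on $[-1,b]$. As $\varphi'\le0$,
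\[
\Phi=\varphi(-1)+\int_{-1}^1\varphi'(z)q(z)\,dz
\ge(1-p)\varphi(b)+p\,\varphi(1)+\frac12\int_I\varphi'(z)h(z)\,dz.
\]
By \eqref{eq:U} and \eqref{eq:Uc}, $\varphi(z)=\varphi_{b,p}(z)+\int_I h(t)w(t)D_t(z)\,dt$. Substituting this yields
\begin{equation}\label{eq:expand}
\Phi\ge F(b,p)+\int_I h(t)g_{b,p}(t)\,dt+\frac12\int_I\!\int_I h(t)h(z)\,w(t)D_t'(z)\,dt\,dz.
\end{equation}

Let $y=\int_I h$. Every nonempty set $\{t\in I:h(t)>v\}$ is an interval with left end $b$. Applying Lemma~\ref{lem:marginal} to these intervals and integrating over $v>0$ shows that the middle term of \eqref{eq:expand} is at least $-\beta(b)\xi^+y$. For $z\ne t$ we have
\[
w(t)D_t'(z)\ge\frac{1}{(1-|t|)(1+|t|)}\ge1,
\]
so the last term is at least $y^2/2$. Lemma~\ref{lem:twopoint} now gives
\[
\Phi\ge\tfrac12\bigl(\beta(b)\xi^+\bigr)^2-\beta(b)\xi^+y+\tfrac12y^2=\tfrac12\bigl(\beta(b)\xi^+-y\bigr)^2\ge0.\qedhere
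\]
\end{proof}

\begin{remark}
The analysis loses little. On the profile $(-\frac12,1)$ the mechanism has welfare $\frac74+\frac18\ln3$ and the optimum is $\frac52$, which gives a ratio above $1.324$.
\end{remark}

\section{Lower Bounds}
For even $n$ it suffices to prove lower bounds for two agents. To see this, split the agents into two equal blocks and consider only profiles in which each block is co-located. Suppose the members of a block at $z$ change their reports to $z'$ one at a time. By strategyproofness, no step increases the utility at $z$. The blocks therefore define a strategyproof two-agent mechanism with the same approximation guarantee. This construction also preserves universal strategyproofness.

\subsection{Strategyproofness in Expectation}
We add up incentive constraints over a two-dimensional grid of profiles. The grid is geometric, which makes the expected facility location cancel at every interior grid point.

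\begin{theorem}\label{thm:lower}
Let $n$ be even. If a mechanism is strategyproof in expectation and $\rho$-approximate for utilitarian welfare, then
\[
\rho\ge1+\frac{248}{360+675\ln3}>1.225.
\]
\end{theorem}
\begin{proof}
Let $n=2$. Replace $f(x_1,x_2)$ by the equal mixture of itself and the reflection of $f(-x_2,-x_1)$. This preserves strategyproofness and the ratio, so we may assume that these two lotteries coincide.

Fix an integer $K\ge1$, and let $\tau=9^{-1/K}$ and $a_i=\frac45\tau^i$. For $i,j\ge0$ let $V_{ij}(z)=u(f(-1+a_i,1-a_j),z)-1$, and put
\[
P_{ij}=V_{ij}(-1+a_i),\qquad Q_{ij}=V_{ij}(1-a_j),\qquad \mu_{ij}=V_{ij}(1)=-V_{ij}(-1).
\]
By symmetry $Q_{ij}=P_{ji}$. The optimal welfare on this profile is $2+|a_i-a_j|$, so
\begin{equation}\label{eq:ratio}
\rho\,(P_{ij}+Q_{ij})\ge|a_i-a_j|-2(\rho-1).
\end{equation}

\textbf{Step 1 (the interior of the grid).} For $i\ge1$, strategyproofness for agent 1 with true location $-1+a_{i-1}$ gives $V_{ij}(-1+a_{i-1})\le P_{i-1,j}$. Moreover $-1+a_i=\tau(-1+a_{i-1})+(1-\tau)(-1)$. By convexity of $V_{ij}$, and by the same argument for agent 2,
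\begin{align}
P_{ij}&\le\tau P_{i-1,j}-(1-\tau)\mu_{ij}&&(i\ge1),\label{eq:P}\\
Q_{ij}&\le\tau Q_{i,j-1}+(1-\tau)\mu_{ij}&&(j\ge1).\label{eq:Q}
\end{align}
Let $W_k$ be the sum of $P_{ij}+Q_{ij}$ over the $k$ pairs with $i,j\ge1$ and $i+j=k+1$, so that $W_0=0$. Adding \eqref{eq:P} and \eqref{eq:Q} over these pairs gives $W_k\le\tau(W_{k-1}+P_{0k}+Q_{k0})$. Hence
\begin{equation}\label{eq:W}
W_K\le2\tau\sum_{k=1}^K\tau^{K-k}P_{0k}.
\end{equation}

\textbf{Step 2 (the boundary).} The lottery $f(-\frac15,\frac15)$ is symmetric about $0$. Thus $V_{00}(\pm1)=0$, and $Q_{00}\le0$ by convexity. Strategyproofness for agent 2 with true location $\frac15$ gives $V_{0k}(\frac15)\le Q_{00}\le0$ for all $k$. Since $-\frac15=\frac13(-1)+\frac23\cdot\frac15$, it follows that
\begin{equation}\label{eq:edge}
P_{0k}\le-\tfrac13\mu_{0k}.
\end{equation}
Iterating \eqref{eq:Q} from $Q_{00}\le0$ gives $Q_{0K}\le(1-\tau)\sum_{k=1}^K\tau^{K-k}\mu_{0k}$. Together with \eqref{eq:W} and \eqref{eq:edge}, this shows that
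\[
(1-\tau)W_K\le-\tfrac{2\tau}3\,Q_{0K}.
\]
Next, $1-a_K=\frac19\cdot\frac15+\frac89\cdot1$, so $Q_{0K}\le\frac89\mu_{0K}$. By \eqref{eq:edge} we get $P_{0K}\le-\frac38Q_{0K}$, or equivalently $Q_{0K}\ge\frac85(P_{0K}+Q_{0K})$. Therefore
\begin{equation}\label{eq:final}
(1-\tau)W_K+\tfrac{16\tau}{15}\,(P_{0K}+Q_{0K})\le0.
\end{equation}

\textbf{Step 3 (the limit).} Multiply \eqref{eq:final} by $\rho$, apply \eqref{eq:ratio} to each profile, and let $K\to\infty$. We have $\tau\to1$, $(1-\tau)K\to\ln9$, $a_0-a_K=\frac{32}{45}$, and
\[
(1-\tau)\sum_{i=1}^K|a_i-a_{K+1-i}|\;\longrightarrow\;\frac45\int_0^{\ln9}\Bigl|e^{-v}-\frac{e^v}9\Bigr|\,dv=\frac{32}{45}.
\]
Thus $\frac{32}{45}\bigl(1+\frac{16}{15}\bigr)\le2(\rho-1)\bigl(\ln9+\frac{16}{15}\bigr)$, which rearranges to the stated bound.
\end{proof}

\subsection{Universal Strategyproofness}
The Interquartile mechanism lets the agents vote between two lotteries. We now show that mixtures of votes between two locations cannot match it. We use the following consequence of \cite[Theorem~4]{FS}: a deterministic strategyproof mechanism takes at most two values $y_-\le y_+$, and its outcome is determined by the signs of the numbers $x_i-\frac12(y_-+y_+)$.

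\begin{theorem}\label{thm:universal}
Let $n$ be even. If a mechanism is universally strategyproof and $\rho$-approximate for utilitarian welfare, then $\rho\ge\frac{11}8$.
\end{theorem}
\begin{proof}
Let $n=2$, and let $f$ be deterministic and strategyproof. For $s\in(0,\frac12]$, the profiles $(-s,1)$ and $(-1,s)$ both have optimal welfare $3-s$. The average welfare of $f$ on the two profiles is $1+s+d(s)$, where
\[
d(s)=\bigl(-s-f(-s,1)\bigr)^++\bigl(f(-1,s)-s\bigr)^+.
\]
We claim that there is $k\in[0,1]$ such that, for all $s$,
\[
d(s)\le d_k(s):=(k-s)^++(1-s)\,\one\bigl[s\le\tfrac{1-k}2\bigr].
\]
Each term of $d$ is at most $1-s$, so $k=1$ works if one term vanishes identically. This covers the cases $y_-\ge0$ and $y_+\le0$. Otherwise, after reflecting and exchanging the agents if necessary, $t=\frac12(y_-+y_+)$ lies in $[0,\frac12)$. Then $f(-s,1)$ does not depend on $s$. If it equals $y_+$, the first term vanishes. If it equals $y_-$, take $k=-y_-$. The first term is then $(k-s)^+$. For $s>t$ the two profiles have the same signs, so $f(-1,s)=y_-$ and the second term vanishes. Since $t\le\frac{1-k}2$, the claim follows.

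Put $v=\frac{1-k}2$. The mean of $d_k$ over $[0,\frac12]$ is $\frac34-v^2$ if $v\le\frac14$, and $1-2v+3v^2$ if $\frac14\le v\le\frac12$. In both cases it is at most $\frac34$. As $d_k$ is nonincreasing, the same bound holds for its mean over the points $s=\frac{j}{2K}$, $j=1,\dots,K$. Average over these points and over the random choice of $f$, and let $K\to\infty$. This gives $3-\frac14\le\rho\,(1+\frac14+\frac34)$.
\end{proof}

\section{Discussion}
Taking the worst case over the number of agents, the best utilitarian ratio under strategyproofness in expectation lies between $1.225$ and $4/3$. This holds with no fairness requirement, and also under any of 2-IFS, 2-UFS and 2-PF in expectation. The exact value remains open, as does the question of whether these axioms change it.

The mechanism of~\cite{CYZ} is also group strategyproof in expectation, which we do not claim for ours. It would be interesting to know whether any mechanism with that property has ratio below $3/2$.

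\begin{thebibliography}{10}
\bibitem{ALLW} H.~Aziz, A.~Lam, B.~E. Lee and T.~Walsh. Strategyproof and proportionally fair facility location. arXiv:2111.01566.
\bibitem{ALSW} H.~Aziz, A.~Lam, M.~Suzuki and T.~Walsh. Random Rank: The one and only strategyproof and proportionally fair randomized facility location mechanism. \emph{NeurIPS}, 2022.
\bibitem{CLW1} H.~Chan, J.~Lin and C.~Wang. Obnoxious facility location problems: Strategyproof mechanisms optimizing $L_p$-aggregated utilities and costs. arXiv:2512.18620.
\bibitem{CLW2} H.~Chan, J.~Lin and C.~Wang. Improved randomized approximations for strategic obnoxious facility location. Preprint, 2026. Cited from memory; details unverified.
\bibitem{CYZ} Y.~Cheng, W.~Yu and G.~Zhang. Strategy-proof approximation mechanisms for an obnoxious facility game on networks. \emph{Theoretical Computer Science}, 497:154--163, 2013.
\bibitem{FS} I.~Feigenbaum and J.~Sethuraman. Strategyproof mechanisms for one-dimensional hybrid and obnoxious facility location models. arXiv:1412.3414.
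\bibitem{IN} K.~Ibara and H.~Nagamochi. Characterizing mechanisms in obnoxious facility game. \emph{COCOA}, 2012.
\bibitem{KV} P.~Kanellopoulos and A.~A. Voudouris. Constrained truthful obnoxious two-facility location with optional preferences. \emph{Algorithmica}, 88:42, 2026.
\bibitem{LALRW} A.~Lam, H.~Aziz, B.~Li, F.~Ramezani and T.~Walsh. Proportional fairness in obnoxious facility location. arXiv:2301.04340.
\bibitem{LSWZ} P.~Lu, X.~Sun, Y.~Wang and Z.~A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. \emph{EC}, 2010.
\end{thebibliography}

\appendix
\section{Formulas for the Utilities}
For $s\in[0,\frac12]$ let
\[
m(s)=-\ln(1-s),\qquad \eta(s)=\frac{s}{1-s}-\ath s.
\]
We use the constants $M=\ln2=0.693147\ldots$ and $J=\ath\frac12=\frac12\ln3=0.549306\ldots$. Comparing power series shows that
\begin{equation}\label{eq:eta}
s^2\le\eta(s)\le\frac{s^2}{1-s}\le2s^2.
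\end{equation}
For $c\in[0,\frac12]$, evaluating \eqref{eq:Uc} and its derivative gives
\begin{equation}\label{eq:closed}
\begin{aligned}
U_c(z)&=1-m(c)+(1+z)\ath c&&\text{for }z\le0,\\
U_c'(z)&=\ath c+\eta(z)&&\text{for }0\le z\le c,\\
U_c(z)&=1+m(c)-(1-z)\frac c{1-c}&&\text{for }z\ge c.
\end{aligned}
\end{equation}
Negative indices are covered by $U_{-c}(z)=U_c(-z)$. Since each $D_t$ is increasing, $U_c'(z)$ is nondecreasing in $c\in T$.

\section{Proof of Lemma~\ref{lem:steep}}
\begin{proof}
By \eqref{eq:eta} and \eqref{eq:closed}, $U'(\frac13)\le U_{1/2}'(\frac13)\le J+\frac16<\frac34$. Hence $\varphi$ is nonincreasing on $[-1,\frac13]$. Let $\ell$ be the tangent line to $U$ at $1$. It lies below $U$ and has slope above $\frac34$, so $\varphi\ge\ell(\frac13)-1$ on $[\frac13,1]$. The same bound therefore holds on all of $X$.

We have $\ell=\E\,\ell_c$, where $\ell_c$ is the tangent line to $U_c$ at $1$. If $c\ge0$, then $v=\frac c{1-c}\in[0,1]$ and
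\[
\ell_c(\tfrac13)-1=\ln(1+v)-\tfrac23v\ge(M-\tfrac23)v\ge0.
\]
If $c<0$, then
\[
\ell_c(\tfrac13)-1=-m(|c|)+\tfrac23\ath|c|\ge-(2M-\tfrac23)|c|\ge-\tfrac34|c|.
\]
Define $b$ by \eqref{eq:b}, so that $c\ge b$ almost surely. If $b\ge0$, then $\varphi\ge0$ everywhere and we are done. So let $b=-s<0$.

We have $U_c'(1)\le1$ for $c\ge0$, and $U_c'(1)=-\ath|c|\le-|c|$ for $c<0$. The assumption $U'(1)>\frac34$ thus implies $\E[(1+|c|)\one[c<0]]<\frac14$. For $-s\le c<0$ we have $|c|\le\frac s{1+s}(1+|c|)$. Combining these facts,
\[
\varphi(z)\ge-\frac{3s}{16(1+s)}\qquad\text{for all }z\in X.
\]

The leftmost agents make up for this deficit. For $t\in(b,\frac12]$ we have $\Lambda(t)<1$, so $q(t)<\frac34$. By right-continuity of $q$, at least a quarter of the agents lie in $[-1,b]$. For $c\ge b$ we have $U_c(b)\ge U_{1/2}(b)$, because $D_t(b)\le0$ when $t\ge b$. Each of these agents therefore satisfies
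\[
\varphi(x_i)\ge\varphi(b)\ge1-M-(\tfrac34-J)(1-s)\ge\frac{1+2s}{10}.
\]
Consequently
\[
\Phi\ge\frac{1+2s}{40}-\frac{9s}{64(1+s)}=\frac{16s^2-21s+8}{320(1+s)}>0,
\]
as the numerator has negative discriminant.
\end{proof}

\section{Proof of Lemma~\ref{lem:marginal}}
\begin{proof}
The quantity $g_{b,p}(t)$ is affine in $p$. It is also nondecreasing in $p$, since $U_{1/2}'\ge U_b'$ and $t\ge b$. It therefore suffices to treat $p=\frac12$, where $\xi=0$, and $p=\frac14$, where $\xi=1$. We write $g=g_{b,p}$.

\textbf{Case 1 ($p=\frac12$).} We must show that $\int_b^z g\ge0$, where
\[
2g(t)=\tfrac12\bigl(U_b'(t)+U_{1/2}'(t)\bigr)-\tfrac34+\frac{(1+b)\,w(t)}{1+t}.
\]
If $b\ge0$, both derivatives are nonnegative and the last term is at least $1$, so $g>0$. Now let $b=-s<0$. By \eqref{eq:closed},
\[
U_b'(t)+U_{1/2}'(t)=J-\ath s+\operatorname{sgn}(t)\,\eta(|t|).
\]
Using $\ath s\le J$, $s\le\frac12$ and \eqref{eq:eta}, we obtain
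\begin{align*}
2g(t)&\ge-t^2-\tfrac34+\frac{1-s}{(1+t)^2}&&\text{on }[-s,0],\\
2g(t)&\ge\tfrac12t^2-\tfrac34+(1-s)(1+t^2)\ge t^2-\tfrac s2&&\text{on }[0,\tfrac12].
\end{align*}
The first lower bound is nonincreasing in $t$, as its derivative is at most $2|t|-2(1-s)\le0$. Its integral over $[-s,0]$ is $\frac s4-\frac{s^3}3\ge\frac s6$. This settles $z\le0$. For $z>0$ we get
\[
2\int_b^z g\ge\frac s6+\frac{z^3}3-\frac{sz}2.
\]
The right side is affine in $s$. It is nonnegative at $s=0$, and at $s=\frac12$ it equals $\frac1{12}(z+1)(2z-1)^2\ge0$.

\textbf{Case 2 ($p=\frac14$).} We must show that the mean of $g$ over $[b,z]$ is at least $-\beta(b)$, where
\[
g(t)=\tfrac12U_b'(t)-\tfrac38+w(t)\,\frac{1+3b-2t}{4(1+t)}.
\]

\textbf{Subcase 2a ($b\ge0$).} On $[b,\frac12]$ we have $U_b'\ge b$, $1+3b-2t\ge0$ and $w(t)\ge1+t$. Hence $g(t)\ge\frac54b-\frac18-\frac t2$. The mean of this bound over $[b,z]$ is $b-\frac18-\frac z4\ge b-\frac14\ge-\beta(b)$.

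\textbf{Subcase 2b ($b=-s<0$).} We first check that the continuous function $g$ is nonincreasing. For $0<t<\frac12$,
\[
g'(t)=\frac{t(1-3s)-1-t^2}{2(1-t^2)^2}<0.
\]
For $t=-v$ with $0<v<s$,
\[
g'(t)=-\frac1{(1-v)^3}\Bigl(\frac{2-3s+v}2-\frac{v(1-v)}{1+v}\Bigr)\le0,
\]
because the first fraction in the parentheses is at least $\frac14$ and the second is at most $\frac14$. So it suffices to treat $z=\frac12$. We have
\[
U_b(\tfrac12)-U_b(b)=-2m(s)+\tfrac12\ath s+s,\qquad
\frac{1+3b-2t}{4(1+t)}=-\frac12+\frac{3(1-s)}{4(1+t)},
\]
\[
\int_b^{1/2}w(t)\,dt=m(s)+M,\qquad \int_b^{1/2}\frac{w(t)}{1+t}\,dt=\frac s{1-s}+J.
\]
These identities give
\[
-\int_b^{1/2}g=\Bigl(\frac3{16}+\frac M2-\frac{3J}4\Bigr)+\Bigl(\frac38+\frac{3J}4\Bigr)s+\psi(s),
\]
where $\psi(s)=\frac32m(s)-\frac14\ath s-\frac54s$. The power series of $\psi$ starts at $s^2$ and has nonnegative coefficients, so $\psi(s)\le4\psi(\frac12)s^2\le1.11s^2$. Therefore
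\[
-\int_b^{1/2}g\le0.1221+0.787s+1.11s^2\le(\tfrac14+1.087s)(\tfrac12+s)=\beta(b)(\tfrac12-b).
\]
For the second inequality, the difference of the two sides is $0.0029+0.0065s-0.023s^2$. This is concave, and it is positive at $s=0$ and at $s=\frac12$.
\end{proof}

\section{Proof of Lemma~\ref{lem:twopoint}}
\begin{proof}
We have $p=\frac{2-\xi}4$ and $\lambda=\frac{1-\xi}2$, with $\xi\in[-1,1]$. By \eqref{eq:closed},
\[
U_b(b)=1+m(|b|)-|b|,\qquad U_b(1)=1+\operatorname{sgn}(b)\,m(|b|),\qquad U_{1/2}(1)=1+M.
\]
By convexity, $U_{1/2}(b)\ge1-M+(1+b)J$, with equality for $b\le0$. In each case below, substituting these values gives a bound
\[
16F(b,p)\ge A+B\xi+C\xi^2
\]
whose coefficients depend only on $b$, with $A>0$. For $\xi\le0$ we must show that this quadratic is nonnegative. For $\xi\in[0,1]$ we must show the same for
\[
A+B\xi+(C-8\beta(b)^2)\xi^2=A(1-\xi)^2+G\,\xi(1-\xi)+H\xi^2,
\]
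where $G=2A+B$ and $H=A+B+C-8\beta(b)^2$. For the latter it is enough that
\begin{equation}\label{eq:crit}
H\ge0,\qquad\text{and either }G\ge0\text{ or }G^2\le4AH.
\end{equation}

\textbf{Case 1 ($b=-s\le0$).} The coefficients are
\begin{align*}
A&=(1-s)(4J-2),\\
B&=(1-s)(3-2J)-4M+4m(s),\\
C&=4M+4m(s)-2J(1-s)-2s.
\end{align*}

Suppose that $\xi\le0$. The convex function $m(s)$ appears in $A+B\xi+C\xi^2$ with coefficient $4\xi(1+\xi)\le0$, and all other terms are affine in $s$. So it suffices to check $s=0$ and $s=\frac12$. At $s=0$ we have $A,C>0>B$, and every term is nonnegative. At $s=\frac12$ we have $A>0.098$, $0<B<0.951$ and $C>3.99$, so the discriminant is negative.

We now verify \eqref{eq:crit}. Here
\[
G(s)=(1-s)(6J-1)-4M+4m(s),\qquad H(s)=1-3s+8m(s)-8(\tfrac14+1.087s)^2.
\]
The derivative $H'$ is convex, with $H'(0)>0>H'(\frac12)$. Thus $H$ first increases and then decreases on $[0,\frac12]$. Since $H(0)=0.5$, $H(\frac14)>0.37$ and $H(\frac12)>0.008$, we have $H>0$ on $[0,\frac12]$ and $H>0.37$ on $[0,\frac14]$.

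The function $G$ is increasing and $G(\frac14)>0$, so $G(s)<0$ is possible only for $s<\frac14$. From $m(s)\ge s$ we get $G(s)\ge-0.48(1-s)$. Hence, whenever $G(s)<0$,
\[
G^2\le0.2304\,(1-s)<4\cdot0.197\,(1-s)\cdot0.37\le4AH.
\]

\textbf{Case 2 ($b>0$).} Using $m(b)\ge b+\frac12b^2$, we may take
\begin{align*}
A&=(1+b)(4J-2)+4b^2,\\
B&=3-4M-2J-(1+2J)b+4b^2,\\
C&=4M-2J-(2+2J)b.
\end{align*}
For $b\le\frac12$ we have $B\le3-4M-2J<0$ and $C\ge4M-3J-1>0$. This settles $\xi\le0$.

For \eqref{eq:crit} we compute $H=\frac12-b\ge0$ and
\[
G=(6J-1-4M)+(6J-5)b+12b^2\ge-0.477-1.705b+12b^2.
\]
Thus $G\ge-0.54$ for all $b$, and $G\ge0$ for $b\ge0.3$. For $b\le0.3$,
\[
AH\ge\bigl(0.19(1+b)+4b^2\bigr)(\tfrac12-b)\ge0.095-0.095b+0.6b^2\ge0.09.
\]
So whenever $G<0$ we have $G^2\le0.54^2<0.36\le4AH$, as required.
\end{proof}

\end{document}
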